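# Nearly Tight Approximation Bounds for a Multi-echelon Lot-Sizing Problem with Returns, Lost Sales and Time-Varying Yields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the three-echelon remanufacturing lot-sizing problem of Quezada, Gicquel and Kedad-Sidhoum can be approximated when disassembly yields depend arbitrarily on the part and on the period. We assume that setup costs are time-invariant, that echelon holding costs are non-negative, and that losing a sale costs at least as much as discarding its parts. A compact reformulation implying all $(\ell,k,U)$ inequalities is shown, by polynomial-time rounding, to have integrality gap $O(I+\log D)$. Here $I$ is the number of parts and $D$ is the ratio of total demand to smallest positive demand. If the holding and discarding costs of recoverable parts are also time-invariant, the gap is $O(m\log(2DT))$, where $m$ is the rank of the yield matrix and $T$ is the horizon. Unless P = NP, no polynomial-time algorithm or relaxation achieves a ratio $I^{1-\varepsilon}$, $m^{1-\varepsilon}$ or $(\log D)^{1-\varepsilon}$. Dropping any one of the three assumptions makes the ratio $T^{1-\varepsilon}$ NP-hard to achieve.

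**Keywords:** Lot-sizing · Remanufacturing · Extended formulations · Integrality gap · Hardness of approximation

## 1 Introduction

A remanufacturer controls neither the quantity nor the quality of its raw material. Used products come back in limited numbers, and the proportion of reusable parts changes with the part and with the period. A finished product needs all of its parts, so a period with a poor yield for one part may have to be offset by a period with a poor yield for another. Each such correction requires a setup.

The present work considers a system with three echelons: disassembly, refurbishing and reassembly. Demand that cannot be met on time is lost. Quezada et al. [13] studied this system under uncertainty. For the deterministic problem, Quezada, Gicquel and Kedad-Sidhoum [12] introduced the $(\ell,k,U)$ inequalities, which account for the limited returns. They separated them heuristically, reported average linear relaxation gaps between 2% and 16%, and proposed exact separation as a research direction.

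This raises a broader question: how tight can any tractable relaxation of this problem be? We know of no published guarantee or inapproximability bound for it. Our contributions are twofold.

First, we give a polynomial-size reformulation which implies all $(\ell,k,U)$ inequalities, so that they need not be separated. Under the three cost assumptions of the abstract, and for arbitrary yields, its linear relaxation can be rounded within a factor $O(I+\log D)$. When the holding and discarding costs of recoverable parts are time-invariant, the factor is also $O(m\log(2DT))$. If the yields are mixtures of a few quality grades, this second bound is logarithmic whatever the number of parts. In contrast, the $(\ell,k,U)$ inequalities can leave a gap linear in $T$ with a single part.

Second, we prove that the exponents of $I$, $m$ and $\log D$ cannot be lowered, and that none of the three assumptions can be removed, unless P = NP. The bound in $I$ holds even with polynomially bounded data and yields in $[0.4,0.6]$, the range used in the experiments of [12].

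Section 2 reviews related works. Section 3 describes the problem and its reformulation. The rounding algorithm is analyzed in Sect. 4 and the lower bounds are proved in Sect. 5. Section 6 concludes.

## 2 Related Works

Strong lot-sizing formulations go back to the facility location reformulation of Krarup and Bilde [6]. Loparic et al. [10] studied the problem with sales and introduced the inequalities that [12] extends. Retel Helmrich et al. [14] and Cunha et al. [4] proposed extended formulations for single-echelon systems with remanufacturing. Our reformulation applies the same principle of disaggregation to the entire route of a part.

Regarding worst-case guarantees, Levi et al. [7] gave a 2-approximation for assembly systems with unlimited supply. Levi et al. [8] rounded a linear relaxation of the one-warehouse multi-retailer problem by placing orders at regular levels of the cumulative fractional setups, a device that we reuse. Li [9] obtained a 10-approximation for single-echelon multi-item lot-sizing with non-uniform capacities. None of these models has a limited input that yields several items in varying proportions.

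Our lower bounds are related to sparse solutions of linear systems. Amaldi and Kann [1] excluded ratios $2^{\log^{1-\varepsilon}n}$ for such problems unless NP has quasi-polynomial algorithms. Bhattiprolu et al. [2] gave reductions which avoid the PCP theorem and amplify gaps by products. As a tool, we construct hard systems that tolerate small errors and have few simultaneously active equations. The construction uses the expanders of Guruswami et al. [5]. It also draws on Marx's use of perfect hashing [11] and Umans's use of dispersers [15] in inapproximability proofs.

## 3 Problem Description and Modeling

### 3.1 Production System

We follow [12]. The horizon has $T$ periods and a product has $I$ parts. Item $0$ is the used product, item $i\in\{1,\dots,I\}$ is a recoverable part, item $I+i$ is its serviceable version, and item $2I+1$ is the finished product. Units are scaled so that a product contains one unit of each part. Process $0$ is disassembly, process $i$ refurbishes part $i$, and process $I+1$ is reassembly.

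In period $t$, the returns are $r^t$, the demand is $d^t$, and the yield of part $i$ is $\pi_i^t\in[0,1]$. The costs are non-negative: $f_p^t$ for a setup, and unit costs $h_j^t$ for holding, $q_j^t$ for discarding, $g^t$ for disassembly and $l^t$ for lost sales.

Let $m$ be the rank of the matrix $(\pi_i^t)$, counted as $1$ if the matrix is zero. Let $d_{\min}$ be the smallest positive demand and $D=\sum_t d^t/d_{\min}$, with $D=1$ if there is no demand. Write $\hat\pi_i^{a,b}$ for the largest yield of part $i$ over the periods in $[a,b]$.

Our three assumptions are the following.

- **(A1)** $f_p^t=f_p$ for all $p,t$.
- **(A2)** $h_{I+i}^t\ge h_i^t$ and $h_{2I+1}^t\ge\sum_{j=1}^I h_{I+j}^t$ for all $i,t$.
- **(A3)** $l^t\ge\sum_{i=1}^I q_i^t$ for all $t$.

If the setup costs of each process vary by a factor at most $\beta$, our upper bounds are multiplied by $\beta$. The test instances of [12] satisfy (A2) and (A3) and have $\beta\le1.5$.

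### 3.2 Natural Formulation

The variables are the production quantities $X$, setups $Y$, stocks $S$, discarded quantities $Q$ and lost sales $L$. They are all non-negative, and the initial stocks are zero.

$$\min\sum_t\Big(\sum_p f_p^tY_p^t+\sum_j h_j^tS_j^t+\sum_{j=0}^I q_j^tQ_j^t+g^tX_0^t+l^tL^t\Big)\tag{1}$$

$$\begin{aligned}
S_0^t&=S_0^{t-1}+r^t-X_0^t-Q_0^t, & S_i^t&=S_i^{t-1}+\pi_i^tX_0^t-X_i^t-Q_i^t,\\
S_{I+i}^t&=S_{I+i}^{t-1}+X_i^t-X_{I+1}^t, & S_{2I+1}^t&=S_{2I+1}^{t-1}+X_{I+1}^t-d^t+L^t,
\end{aligned}\tag{2}$$

$$X_p^t\le M_p^tY_p^t,\qquad L^t\le d^t,\qquad Y_p^t\in\{0,1\}.\tag{3}$$

The processes are uncapacitated, so the $M_p^t$ are sufficiently large constants. We have made the bound $L^t\le d^t$ explicit. A feasible solution is called a *plan*.

The echelon stocks are $E_{2I+1}=S_{2I+1}$, $E_{I+i}=S_{I+i}+E_{2I+1}$ and $E_i=S_i+E_{I+i}$. Their respective unit costs are $h_{2I+1}-\sum_i h_{I+i}$, $h_{I+i}-h_i$ and $h_i$, which are non-negative under (A2). To treat the echelons $e=0,1,2$ together, set
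$$(Y_{i,0},Y_{i,1},Y_{i,2})=(Y_0,Y_i,Y_{I+1}),\qquad (E_{i,0},E_{i,1},E_{i,2})=(E_i,E_{I+i},E_{2I+1}).$$

Let $0\le\ell\le k$, let $\emptyset\ne U\subseteq\{k+1,\dots,T\}$ and let $t^*=\max U$. The $(\ell,k,U)$ inequalities of [12] read

$$\hat\pi_i^{\ell,t^*}S_0^\ell+(E_i^\ell-E_{i,e}^\ell)+E_{i,e}^k+\sum_{k<\tau\le t^*}\phi_i^\tau Y_{i,e}^\tau\ \ge\ \sum_{t\in U}(d^t-L^t),\tag{4}$$

where $\phi_i^\tau=\min\{\sum_{\ell<\sigma\le\tau}r^\sigma\hat\pi_i^{\sigma,\tau},\ \sum_{t\in U,\,t\ge\tau}d^t\}$.

### 3.3 Route Reformulation

A *route* is a sequence of periods $s\le\tau_0\le\tau_1\le\tau_2\le t$, giving the dates of return, disassembly, refurbishing, reassembly and sale. We introduce the following non-negative variables, in which discarding at $T+1$ means keeping until the end.

- $x(\sigma,\tau)$ and $\bar x(\sigma,\theta)$ are the returns of period $\sigma$ disassembled at $\tau\ge\sigma$ and discarded at $\theta\ge\sigma$, respectively.
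- $w_i(s,\tau_0,\tau_1,\tau_2,t)$ is the amount of part $i$ following a route.
- $\bar w_i(\sigma,\tau,\theta)$ is the *surplus* of part $i$ obtained from $x(\sigma,\tau)$ and discarded at $\theta\ge\tau$.

We write $w_i[\cdots]$ for the sum of $w_i$ over the routes satisfying the bracketed conditions. The constraints are

$$\textstyle\sum_\tau x(\sigma,\tau)+\sum_\theta\bar x(\sigma,\theta)=r^\sigma,\qquad w_i[t=\theta]=d^\theta-L^\theta,\tag{5}$$
$$\textstyle w_i[s=\sigma,\tau_0=\tau]+\sum_\theta\bar w_i(\sigma,\tau,\theta)=\pi_i^\tau x(\sigma,\tau),\tag{6}$$
$$w_i[\tau_2=\tau,t=\theta]=w_1[\tau_2=\tau,t=\theta],\tag{7}$$
$$x(\sigma,\tau)\le r^\sigma Y_0^\tau,\tag{8}$$
$$w_i[\tau_e=\tau,t=\theta]\le d^\theta Y_{i,e}^\tau,\tag{9}$$
$$w_i[s=\sigma,\tau_e=\tau]\le r^\sigma\hat\pi_i^{\sigma,\tau}Y_{i,e}^\tau.\tag{10}$$

The natural variables are recovered by summation. For instance, $X_0^\tau=\sum_\sigma x(\sigma,\tau)$, and $E_{i,e}^k$ equals $w_i[\tau_e\le k<t]$, plus the surplus on hand if $e=0$. Let (LP) denote the minimization of (1) subject to (5)–(10), $L\ge0$ and $0\le Y\le1$. It has $O(IT^5)$ variables and constraints.

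**Proposition 1.** *Under (A2), problem (LP) with binary $Y$ has the same optimal value as (1)–(3). Every solution of (LP) satisfies all inequalities (4).*

*Proof.* A solution with binary $Y$ defines a plan of the same cost. Conversely, take a plan and truncate its cumulative refurbishing and reassembly quantities at its total sales. By (A2), the cost does not increase. Following the units in first-in first-out order then gives a solution of (5)–(10).

The right-hand side of (4) is $w_i[t\in U]$. Each of these routes belongs to at least one of four classes.

- Routes with $\tau_e\le k$ carry at most $E_{i,e}^k$.
- Routes with $\tau_0\le\ell<\tau_e$ carry at most $E_i^\ell-E_{i,e}^\ell$.
- Routes with $s\le\ell<\tau_0$ carry at most $\hat\pi_i^{\ell,t^*}S_0^\ell$, by (6).
- For each $\tau>k$, routes with $s>\ell$ and $\tau_e=\tau$ carry at most $\phi_i^\tau Y_{i,e}^\tau$, by (9) and (10).

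Adding these bounds gives (4). ∎

**Proposition 2.** *The relaxation of [12], strengthened by all inequalities (4), has integrality gap at least $T/5$ on instances with $I=D=1$ that satisfy (A1)–(A3).*

*Proof.* Take strictly decreasing yields in $[0.4,0.6]$. Let $r^1=T$ and $r^t=1$ for $t>1$, with a single demand $d^T=\sum_t\pi_1^tr^t$. Setups cost $1$, the lost sales penalty is large, and the other costs are zero. Omitting any disassembly setup loses sales, so the optimum is at least $T$.

Now set $X_0^t=r^t$, and refurbish and reassemble everything at $T$. Let $Y_0^1=Y_0^T=Y_1^T=Y_2^T=1$ and $Y_0^t=1/T$ for $1<t<T$. The cost is at most $5$. The constants of [12] satisfy $M_0^t\ge T$ and $M_1^T=M_2^T=d^T$, so the linking constraints hold. Inequality (4) is trivial unless $T\in U$. In that case its stock terms add up to at least $\sum_{t\le\ell}\pi_1^tr^t$, and $\phi_1^T=\sum_{t>\ell}\pi_1^tr^t$, so it holds. ∎

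## 4 Rounding the Route Reformulation

**Theorem 1.** *Assume (A1)–(A3). From any solution of (LP) of cost $z$, one can compute in polynomial time a plan of cost*

*(a) $O(I+\log D)\,z$;*

*(b) $O(m\log(2DT))\,z$, provided that $h_i^t$ and $q_i^t$ do not depend on $t$ for $i=1,\dots,I$.*

*The implied constants are absolute.*

The returns may be exactly sufficient and the lost sales penalty may be huge. We can therefore neither scale production up nor tolerate a small loss of yield. We first concentrate disassembly on few periods while preserving the useful output exactly. We then show that enough stock remains to schedule the other processes independently of one another.

### 4.1 Preprocessing

Let $y_p=\sum_tY_p^t$. Suppose first that $y_0<1/2$. By (8) and (9), at least half of each return is never disassembled and at least half of each demand is lost. Producing nothing, and scaling each $\bar x(\sigma,\cdot)$ to total $r^\sigma$, costs at most $2z$. We assume from now on that $y_0\ge1/2$.

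Whenever $L^\theta>d^\theta/2$, give up the whole demand $d^\theta$ and turn its routes into surplus discarded at $\theta$. Holding costs do not increase, by (A2). The other costs increase by at most $2l^\theta L^\theta$, by (A3). We now work with the resulting solution, whose cost is $z_1\le3z$. Its sales $v^\theta=d^\theta-L^\theta$ are zero or at least $d^\theta/2$, so

$$w_i[\tau_e=\tau,t=\theta]\le2v^\theta Y_{i,e}^\tau.\tag{11}$$

Write $V(a,b]=\sum_{a<\theta\le b}v^\theta$. Every positive value of $V$ lies in $[d_{\min}/2,\ Dd_{\min}]$.

Call $k$ a *$p$-mark* if $\lfloor12\sum_{\tau\le k}Y_p^\tau\rfloor>\lfloor12\sum_{\tau<k}Y_p^\tau\rfloor$. There are at most $12y_p$ such marks, and $Y_p$ sums to less than $1/12$ over an interval containing none. Thus, if the interval $J$ has no mark of the process used by part $i$ at echelon $e$,

$$w_i[\tau_e\in J,t=\theta]\le v^\theta/6.\tag{12}$$

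For $0\le k\le T$, let $\bar c_p(k)$ be the largest $c\le T$ such that $(k,c]$ has no $p$-mark. Define the *horizons*
$$c_0(k)=\bar c_0(k),\qquad c_{I+1}(k)=\bar c_{I+1}(k),\qquad c_i(k)=\bar c_{I+1}(\bar c_i(k)).$$
They are non-decreasing in $k$, and $c_i(k)\ge c_{I+1}(k)\ge k$.

Consider a route ending at $\theta\in(k,c_i(k)]$ with $\tau_1>k$. It has $\tau_1\in(k,\bar c_i(k)]$ or $\tau_2\in(\bar c_i(k),c_i(k)]$. By (12), such routes carry at most $v^\theta/3$. This observation and (12) give

$$E_{I+i}^k\ge\tfrac23V(k,c_i(k)],\qquad E_{2I+1}^k\ge\tfrac56V(k,c_{I+1}(k)].\tag{13}$$

They also give

$$w_i[\tau_0\le a,t=\theta]\ge v^\theta/2\quad\text{if }a\le k\le c_0(a)\text{ and }a<\theta\le\max\{c_0(a),c_i(k)\}.\tag{14}$$

Indeed, (12) suffices when $\theta\le c_0(a)$. Otherwise, a route with $\tau_0>a$ has $\tau_0\in(a,k]$ or $\tau_1>k$, and these cases account for at most $v^\theta/6+v^\theta/3$.

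### 4.2 Disassembly

A *supply plan* specifies non-negative $X_0,Q_0,S_0$ satisfying the balance of returns. It also splits each output $\pi_i^\tau X_0^\tau$ into a *useful* amount $u_i^\tau$ and a surplus with given disposal dates. Its *useful stock* is
$$F_i^k=\sum_{\tau\le k}u_i^\tau-V(0,k].$$
Its cost consists of the terms of (1) in $X_0$, $S_0$ and $Q$, plus the cost of holding useful stock and surplus at the rates $h_i^k$.

The fractional solution gives a supply plan of cost at most $z_1$, with $u_i^\tau=w_i[\tau_0=\tau]$ and $F_i^k=w_i[\tau_0\le k<t]$. We seek one with few disassembly periods whose useful stock $\tilde F$ satisfies

$$\tilde F_i^k\ge\tfrac14V(k,c_i(k)]\qquad\text{for all }i\text{ and }0\le k\le T.\tag{15}$$

By (14) with $a=k$, this holds wherever $\tilde F_i^k=F_i^k$.

**Rescaling an interval.** Let $J=(a,b]$ contain no $0$-mark. Give each $\tau\in J$ with $Y_0^\tau>0$ a multiplier $\lambda_\tau\ge0$, and replace $x(\sigma,\tau)$ by $\lambda_\tau x(\sigma,\tau)$. The other periods of $J$ have no disassembly, by (8). We impose three linear equations.

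1. The sum $\sum_{\tau\in J}\lambda_\tau Y_0^\tau$ equals $\sum_{\tau\in J}Y_0^\tau$. By (8), at most $r^\sigma/12$ of any return is then disassembled in $J$. For $\sigma\in J$, scale all the other destinations of $r^\sigma$ by a common factor, so that the total remains $r^\sigma$. This factor is positive and affine in $\lambda$.
2. The total quantity returned by period $a$ and disassembled in $J$ is unchanged.
3. The total quantity returned in $J$ and still in stock at the end of $b$ is unchanged.

For periods in $J$, read off $X_0,Q_0,S_0$ from the modified variables. They are non-negative, affine in $\lambda$, and satisfy the balance of returns. The second and third equations preserve $S_0^a$ and $S_0^b$. We can therefore keep the original $X_0,Q_0,S_0$ outside $J$, and treat disjoint intervals independently. The equations define a bounded polyhedron containing $\lambda=\mathbf 1$.

**Lemma 1.** *One can compute a supply plan satisfying (15), of cost at most $z_1$, with $O(I)\,y_0$ disassembly periods.*

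*Proof.* There are at most $12y_0+1\le14y_0$ maximal intervals without a $0$-mark. Rescale each such interval $J=(a,b]$, multiplying the useful and surplus outputs of period $\tau$ by $\lambda_\tau$. For every part $i$, require in addition that
$$\sum_{\tau\in J}\lambda_\tau w_i[\tau_0=\tau,t\le b]\qquad\text{and}\qquad\sum_{\tau\in J}\lambda_\tau w_i[\tau_0=\tau,t>b]$$
keep their values at $\lambda=\mathbf 1$. The cost is affine in $\lambda$. A vertex minimizing it has at most $2I+3$ positive coordinates and does not increase the cost.

This operation leaves the useful stock unchanged outside $J$ and at $b$. For $k\in J$,
$$\tilde F_i^k=w_i[\tau_0\le b<t]+V(k,b]-\sum_{k<\tau\le b}\lambda_\tau w_i[\tau_0=\tau].$$
In the last sum, the routes ending at $\theta\in(k,b]$ contribute at most $v^\theta/6$, by (11) and the first rescaling equation. Those ending after $b$ contribute at most $w_i[\tau_0\in J,t>b]$. Hence, by (14),
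$$\tilde F_i^k\ge\tfrac56V(k,b]+w_i[\tau_0\le a,t>b]\ge\tfrac12V(k,c_i(k)].\qquad∎$$

**Lemma 2.** *Under the additional hypothesis of Theorem 1(b), one can compute a supply plan satisfying (15), of cost at most $3z_1$, with $O(m\log(2DT))\,y_0$ disassembly periods.*

*Proof.* Subdivide each maximal interval $(a,c]$ without a $0$-mark as follows. Let $b+1$ be the first $k\in(a,c]$ for which
$$V(a,k]>V(a,c]/4\qquad\text{or}\qquad k-a>(c-a)/2.$$
Call $J=(a,b]$, which may be empty, a *piece*. Leave period $b+1$ unchanged and repeat on $(b+1,c]$. Each step multiplies a positive $V(a,c]$ by less than $3/4$, or halves $c-a$. So there are $O(\log(2DT))$ steps. Every piece satisfies

$$V(a,b]\le V(a,c]/4,\qquad b-a\le c-b.\tag{16}$$

Rescale each piece, requiring that the total output $\sum_{\tau\in J}\lambda_\tau\pi_i^\tau X_0^\tau$ of every part be unchanged. At most $m$ of these equations are independent. Choose a vertex minimizing the cost of $X_0,Q_0,S_0$. It has at most $m+3$ positive coordinates.

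The original output of part $i$ in $J$ has three classes: useful units, surplus that is eventually discarded, and surplus kept until the end. Split each new lot in the same proportions, and discard the second class immediately. Discarding costs are unchanged, as are the stocks of the other two classes from period $b$ onwards.

Let $k\in J$ and $c'=\max\{c,c_i(k)\}$. By (14) and (16),
$$\tilde F_i^k\ge F_i^a-V(a,k]\ge\tfrac12V(a,c']-\tfrac14V(a,c]\ge\tfrac14V(k,c_i(k)].$$

It remains to bound the holding cost. In each period of $J$, the stock of part $i$ increases by at most $\omega'+\omega''$. Here $\omega'=w_i[\tau_0\in J,t\le c]$, and $\omega''$ is the original output of $J$ that is sold after $c$ or kept until the end.

- By (12) and (16), $\omega'\le\frac16V(a,c]\le\frac29V(b,c]$, whereas $F_i^k\ge\frac56V(b,c]$ for $k\in J$. So $\omega'$ adds at most the original holding cost in $J$.
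- The units counted by $\omega''$ were already held for at least $c-b\ge b-a$ periods. So $\omega''$ adds at most the original holding cost of these units.

Each period and each unit is charged by at most one piece. The total cost is thus at most $3z_1$. ∎

### 4.3 Refurbishing and Reassembly

*Proof of Theorem 1.* Take the supply plan of Lemma 1 or Lemma 2. For each process $p\ge1$, place a setup at every $p$-mark. Then, starting from $k=0$ and from each mark $k$, place a further setup at the first $k'\in(k,\bar c_p(k)]$ such that
$$V(k,k']>V(k,c_p(k)]/8,$$
if there is one, and repeat from $k'$.

Each repetition multiplies a positive $V(k,c_p(k)]$ by less than $7/8$. By (15) at $k=0$, we have $V(0,c_p(0)]=0$, so no setup precedes the first mark. Process $p$ thus receives $O(\log(2D))\,y_p$ setups. Moreover, if $k$ is its last setup up to a period $k'$, with $k=0$ if there is none, then

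$$c_p(k)=c_p(k'),\qquad V(k,k']\le V(k,c_p(k)]/8.\tag{17}$$

Fix a part $i$ and a period $\theta$ with $v^\theta>0$. Let $k_2$ be the last reassembly setup up to $\theta$, and let $k_1$ be the last setup of process $i$ up to $k_2$, again with value $0$ if there is none. By (17),
$$\theta\le c_{I+1}(k_2)\le c_i(k_2)=c_i(k_1).$$
Applying (17) twice and then (15), we get
$$V(k_1,\theta]=V(k_1,k_2]+V(k_2,\theta]\le\tfrac14V(k_1,c_i(k_1)]\le\tilde F_i^{k_1}.$$
In particular $k_1\ge1$, and the useful output up to $k_1$ covers all sales up to $\theta$. We refurbish part $i$ for the sale $v^\theta$ at $k_1$ and reassemble at $k_2$. As $k_1$ is non-decreasing in $\theta$, all stocks are non-negative.

A unit refurbished by period $k$ is sold by $c_i(k)$, and a unit reassembled by $k$ is sold by $c_{I+1}(k)$. By (13), the echelon stocks $E_{I+i}$ and $E_{2I+1}$ grow by a factor at most $3/2$. By (A2), all costs other than setups therefore add up to $O(z)$. By (A1), the setup counts give the stated bounds. ∎

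## 5 Lower Bounds

**Theorem 2.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate the optimal value of (1)–(3) within*

*(a) $I^{1-\varepsilon}$, and hence $m^{1-\varepsilon}$, even under (A1)–(A3) with time-invariant costs, yields in $[0.4,0.6]$, demands in $\{0,1\}$, and $T$ and all numerators and denominators polynomially bounded in $I$;*

*(b) $(\log D)^{1-\varepsilon}$, even under (A1)–(A3) with time-invariant costs and $I\le(\log D)^\varepsilon$;*

*(c) $T^{1-\varepsilon}$, even with $I\le T^\varepsilon$ and $D\le T$, if any one of (A1)–(A3) is dropped and the other two are kept.*

Since the theorem concerns the optimal value, it also bounds the gap of every relaxation solvable in polynomial time, unless P = NP. We first construct a hard linear system and then encode it in the yields. Auxiliary notation is local to this section.

### 5.1 A Hard Linear System

We use the following consequence of [5, Theorem 3.3]. Fix an integer $\nu\ge1$, let $n$ be a sufficiently large power of two, and set $\Delta=n^{\nu+2}$ and $K=n^{\nu^2}$. One can compute in polynomial time $\mathbb F_2$-linear maps $\Gamma_1,\dots,\Gamma_\Delta:\mathbb F_2^n\to\mathbb F_\Delta^\nu$ such that every set $\mathcal A$ of $K$ vectors satisfies

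$$|\{(y,\Gamma_y(a)):a\in\mathcal A,\ 1\le y\le\Delta\}|\ge\tfrac34\Delta K.\tag{18}$$

Indeed, in the notation of [5], sets of size at most $h^m$ expand by the factor $q-(n-1)(h-1)m$, and we take $(q,h,m)=(\Delta,n^\nu,\nu)$. The maps are linear because $q$ and $h$ are powers of two, as observed in [3].

**Lemma 3.** *Fix $\gamma>0$. From a 3-CNF formula with $n$ variables, one can construct in polynomial time a system $A\xi=b$ with entries in $\{0,\pm1\}$, at most $Z$ rows and columns, and $N$ designated variables, together with polynomially bounded integers $k$, $K$ and $1/\eta$. They satisfy $k\le K^\gamma$ and $n\le K\le N\le K^{1+\gamma}$, and:*

*(i) if the formula is satisfiable, some 0/1 solution has exactly $k$ designated variables equal to $1$;*

*(ii) otherwise, every $\xi\ge0$ with $\|A\xi-b\|_\infty\le\eta$ has more than $K$ designated variables larger than $\eta$.*

*Proof.* Pad $n$ to a large power of two. There are at most $8n^3$ distinct clauses. Let $\mathcal H$ consist of the following linear maps on $\mathbb F_2^n$:

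- the maps $\Gamma_y$;
- the projection onto the variables of each clause;
- the maps $a\mapsto\sum_ja_j\zeta^{j-1}$, where $\zeta$ ranges over the field with $nK^2$ elements.

Two distinct vectors collide for fewer than $n$ values of $\zeta$. So, given two sets of at most $K$ vectors, some map of $\mathcal H$ is injective on each of them.

A *table* is a vector of variables constrained to sum to $1$, viewed as a probability distribution. For each of the $2n-1$ dyadic intervals $J\subseteq\{1,\dots,n\}$, let $a_J$ denote the vector $a$ with its coordinates outside $J$ set to zero. The system has the following tables and equations, for all $g,u,v\in\mathcal H$.

1. For each $J$, there is a table $P_J^{u,v}$, intended as the law of $(u(a_J),v(a_J))$.
2. For $J=\{j\}$, there is a table on the two possible vectors $a_J$. Its image under $(u,v)$ equals $P_J^{u,v}$.
3. For $J$ with halves $J_1,J_2$, there is a table $C_J^g$ on pairs $(g_1,g_2)$ of values of $g$, and a table $C_J^{g,u,v}$ on tuples $(g_1,u_1,v_1,g_2,u_2,v_2)$. Under the latter:
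   - $(g_1,g_2)$ has law $C_J^g$;
   - for $s=1,2$, the pairs $(g_s,u_s)$ and $(g_s,v_s)$ have laws $P_{J_s}^{g,u}$ and $P_{J_s}^{g,v}$;
   - $(u_1+u_2,v_1+v_2)$ has law $P_J^{u,v}$.
4. For each $J$ and $y$, a *designated* table equals the first marginal of $P_J^{\Gamma_y,\Gamma_y}$.
5. For each clause, with projection $u$ and falsifying value $o$, the entry $P_{\{1,\dots,n\}}^{u,u}(o,o)$ is zero.

The size is polynomial. There are $k=(2n-1)\Delta$ designated tables, with $N=k\Delta^\nu$ entries in all. The bounds on $k$ and $N$ hold for large fixed $\nu$. The point masses of a satisfying assignment prove (i).

For (ii), put $\theta=1/(32n^9)$ and $\eta=\theta/(2Z)$. Suppose that $\xi\ge0$ has residuals at most $\eta$ and at most $K$ designated entries larger than $\eta$. Normalize each table, which moves it by at most $\eta$ in $\ell_1$ norm. Every identity between laws then holds within total variation distance $\theta$. In each table, the entries that were at most $\eta$ have total mass at most $\theta$.

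We claim that, for each $J$ of length $2^j$, there is a distribution $\mu_J$ on at most $K$ vectors such that every $P_J^{u,v}$ is within distance $34^j\theta$ of the image of $\mu_J$ under $(u,v)$. For $j=0$, this follows from item 2.

Assume the claim for $J_1$ and $J_2$, with error $\alpha\ge\theta$. Choose $g$ injective on the support of each $\mu_{J_s}$, and let $\psi_s$ be its inverse there, extended arbitrarily. Let $\mu$ be the law of $\psi_1(g_1)+\psi_2(g_2)$ under $C_J^g$.

Under $C_J^{g,u,v}$, each of the four events $u_s\ne u(\psi_s(g_s))$ and $v_s\ne v(\psi_s(g_s))$ has probability at most $\alpha+\theta$. By linearity of $u$ and $v$, the table $P_J^{u,v}$ is therefore within distance $4\alpha+6\theta$ of the image of $\mu$.

We next reduce the support of $\mu$. Let $\mathcal S$ be the set of pairs $(y,\text{value})$ whose designated entry for $J$ exceeds $\eta$, so that $|\mathcal S|\le K$. For every $y$,
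$$\mu\{a:(y,\Gamma_y(a))\notin\mathcal S\}\le4\alpha+8\theta.$$
Let $\mathcal L$ be the set of vectors $a$ with $(y,\Gamma_y(a))\in\mathcal S$ for at least half of the $y$. Markov's inequality gives $\mu(\mathcal L)\ge1-8\alpha-16\theta>0$. Any $K$ vectors of $\mathcal L$ would generate at most $K+K\Delta/2$ pairs, contradicting (18). Hence $|\mathcal L|<K$. Let $\mu_J$ be $\mu$ conditioned on $\mathcal L$. Its error is at most $12\alpha+22\theta\le34\alpha$, which proves the claim.

For $J=\{1,\dots,n\}$, the error is at most $n^6\theta$. By item 5, a vector drawn from $\mu_J$ falsifies a given clause with probability at most $2n^6\theta$. Since $16n^9\theta<1$, the formula is satisfiable. ∎

We now compose this system with itself. Fix a small $\gamma$, then a constant depth $\delta$ such that $Z\le K^{\gamma\delta}$, and put $G=K^\delta$. For each word $\sigma$ of length less than $\delta$ over $\{1,\dots,N\}$, introduce a copy
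$$A\xi_\sigma=z_\sigma b,$$
where $z_\emptyset=1$ and $z_{\sigma j}$ is the $j$-th designated variable of $\xi_\sigma$. Call the variables $z_\sigma$ with $|\sigma|=\delta$ *terminals*. There are $N^\delta\in[G,G^{1+\gamma}]$ terminals among $B\le G^{1+2\gamma}$ variables.

List the variables copy by copy, in depth-first preorder. An equation *spans* the positions from its first variable to its last. For large $n$, the composed system has three properties.

- **(S1)** If the formula is satisfiable, some 0/1 solution has exactly $k^\delta\le G^\gamma$ non-zero terminals. To see this, use Lemma 3(i) when $z_\sigma=1$ and set $\xi_\sigma=0$ otherwise.
- **(S2)** If it is unsatisfiable, every non-negative vector with residuals at most $\eta^\delta$ has more than $G$ terminals larger than $\eta^\delta$. Indeed, if $z_\sigma\ge\eta^{|\sigma|}$, then Lemma 3(ii) applies to $\xi_\sigma/z_\sigma$ and gives more than $K$ indices $j$ with $z_{\sigma j}>\eta^{|\sigma|+1}$.
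- **(S3)** Each position is spanned by at most $(\delta N+1)Z\le G^{3\gamma}$ equations. Such an equation belongs to the root copy, or to a child of the current copy or of one of its ancestors.

### 5.2 Encoding Equations in the Yields

Consider $R$ *rounds*. Round $b$ has a finite menu and an unknown probability vector $\lambda_b$ on that menu. We are given equations $\sum_b\langle a_b,\lambda_b\rangle=0$ with integer coefficients and $\sum_b\|a_b\|_\infty\le M$. At most $W$ equations span any round. We are also given positive integers $d_1,\dots,d_R$.

Create one period for each menu item, round after round. A return $2d_b$ arrives in the first period of round $b$, and a demand $d_b$ occurs in its last period.

**Lemma 4.** *One can choose yields in $[0.4,0.6]$ for $2W+1$ parts so that:*

*(i) if $\lambda$ solves the equations, disassembling $2d_b\lambda_{bj}$ in period $j$ of round $b$ supplies enough parts to meet every demand on time;*

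*(ii) if a plan has sold at least $d_1+\dots+d_b-\rho$ by the end of every round $b$, where $\rho\le1/2$, then it disassembles between $2d_b-2\rho$ and $2d_b+2\rho$ in round $b$, and its disassembly proportions $\lambda_b$ satisfy every equation within $24MR\rho$.*

*Proof.* One *reference part* has constant yield $1/2$. The other parts form $W$ pairs. By interval coloring, assign each equation to a pair so that equations sharing a pair span disjoint sets of rounds.

In period $j$ of a round $b$ spanned by an equation, give the two parts of its pair the yields
$$\frac12+\frac{v_{bj}^\pm}{20Md_b},\qquad v_{bj}^\pm=\pm a_{bj}+M\,\mathbf 1[b\text{ is its first round}]-M\,\mathbf 1[b\text{ is its last round}].$$
Elsewhere take $v^\pm=0$. As $|v^\pm_{bj}|\le2M$, the yields lie in $[0.4,0.6]$. Disassembling the quantities $2d_b\tilde\lambda_{bj}$ produces $d_b\|\tilde\lambda_b\|_1+\langle v_b^\pm,\tilde\lambda_b\rangle/(10M)$ units of these parts.

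For an exact solution, each sum $\sum_{b'\le b}\langle v_{b'}^\pm,\lambda_{b'}\rangle$ is either zero or $M$ plus or minus a partial sum of an equation. It is thus non-negative, which proves (i).

For (ii), the limited returns and the reference part force $\sum_{b'\le b}d_{b'}(\|\tilde\lambda_{b'}\|_1-1)\in[-\rho,0]$ for every $b$. This gives the first assertion, and $\|\tilde\lambda_b-\lambda_b\|_1\le\rho$. The other parts force $\sum_{b'\le b}\langle v_{b'}^\pm,\tilde\lambda_{b'}\rangle\ge-10M\rho$, and hence
$$\sum_{b'\le b}\langle v_{b'}^\pm,\lambda_{b'}\rangle\ge-12MR\rho.$$
At the last round of an equation, the left-hand side is plus or minus the sum of the residuals of the equations handled so far by its pair. Taking successive differences proves (ii). ∎

### 5.3 Proof of Theorem 2

Represent each variable $\xi$ of the composed system by a two-period round with probability vector $(\xi,1-\xi)$. Constant terms are absorbed into the coefficients, since each probability vector sums to $1$. Apply Lemma 4.

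Unless stated otherwise, $d_b=1$ and all costs are zero except a constant lost sales penalty $l$. A plan of cost at most $C$ loses at most $\rho=C/l$ sales, so a large $l$ makes the residuals as small as needed. Each construction below has a gap $\Omega(G^{1-\gamma})$ between satisfiable and unsatisfiable formulas. The stated bounds follow by taking $\gamma$ small.

**Part (a).** Set $f_0=1$. Append $B$ test rounds whose menus are indexed by the terminals. Their probability vectors $\lambda'_1,\dots,\lambda'_B$ are subject to
$$k^\delta\lambda'_{1,\sigma}=z_\sigma,\qquad\lambda'_{j+1,\sigma}=\lambda'_{j,\sigma}.$$
By (S3), we may take $G\le I=O(G^{1+\gamma})$.

If the formula is satisfiable, (S1) gives a plan of cost at most $B+Bk^\delta\le2BG^\gamma$. Suppose it is not. Choose a polynomially bounded $l$ such that every plan of cost at most $BG$ has residuals at most $\eta^\delta/(2Bk^\delta)$. By (S2), such a plan has more than $G$ terminals larger than $\eta^\delta$. Each of them has a positive proportion in every test round. The plan thus has more than $BG$ setups, a contradiction.

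**Part (b).** Number the terminals $z_1,\dots,z_{N^\delta}$ in order of appearance. Set
$$H=(B+4)/\eta^\delta,\qquad c_j=H^{N^\delta+1-j},\qquad C=\textstyle\sum_jc_j.$$
Give the round of $z_j$ the demand $c_j$, and let $d'$ be the total demand of the $B$ rounds. Prepend a round with demand $d'$ and a variable $\xi_0$, subject to $C\xi_0=\sum_jc_jz_j$.

Add a special part whose refurbishing setup costs $1$. Its yields are $1-C/(2d')$ and $1$ in the two initial periods, $1/2$ in the first period of each terminal round, and $0$ elsewhere. For an exact solution, its output is $2d'-C\xi_0$ in the initial round and $c_jz_j$ in the round of $z_j$. Its cumulative output after any round is thus the total demand $2d'$ minus the sum of $c_jz_j$ over the later terminals.

If the formula is satisfiable, this output covers all demands on time, and $1+k^\delta$ setups suffice.

Suppose it is not, and consider a plan of cost at most $G$. Choose $l$, of polynomial encoding length, so large that (S2) applies and that the lost sales and the error in the cumulative output formula total less than $1$. Let $z_j>\eta^\delta$. Up to that error, the output of the special part before the round of $z_j$ is at most $2d'-(B+4)c_j/H$. The demand up to the end of this round is at least
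$$2d'-B-2c_j/H\ \ge\ 2d'-(B+2)c_j/H.$$
The difference is at least $2$, so the special part must be refurbished during this round. By (S2), more than $G$ setups are needed, a contradiction. Finally, $I=O(G^{3\gamma})$ and $G\le\log D=O(G^{1+\gamma}\log G)$.

**Part (c).** We consider three cases. In each of them, $G\le T=O(G^{1+2\gamma})$, $I=O(G^{3\gamma})$ and $D\le T$.

– *Case 1: (A1) is dropped.* Use only the $B$ original rounds. Charge $1$ for a disassembly setup in the first period of each terminal round. For large $l$, (S1) and (S2) show that the optimum is at most $G^\gamma$ if the formula is satisfiable, and more than $G$ otherwise.

– *Case 2: (A2) is dropped.* Prepend to the $B$ original rounds a one-period round with demand $B$. Add a special part whose refurbishing setup costs $1$. Its yield is $1$ in the initial period, which covers all demand. It is $1/2$ in the first period of each terminal round and $0$ elsewhere. Holding or discarding this part before refurbishing costs $2G/\eta^\delta$ per unit, and we take $l$ larger still.

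If the formula is satisfiable, refurbishing immediately costs at most $1+k^\delta$. Otherwise, in a plan of cost at most $G$, more than $G$ periods each produce more than $\eta^\delta/2$ special units. Each of these periods needs a setup, a contradiction.

– *Case 3: (A3) is dropped.* Take the instance of part (b), raise every positive demand to $d'$, and set $l=0$. Charge a common large unit cost for discarding returns or reference parts. Charge the same cost for holding, at the end of a round, returns, recoverable or serviceable reference parts, or finished products. Then (A1) and (A2) hold.

The plan built in part (b) for a satisfiable formula keeps its cost. A plan of cost at most $G$ must, by the end of each round, disassemble almost all returns and sell almost all reference parts. It therefore sells the original cumulative demands up to an arbitrarily small $\rho$, and the argument of part (b) applies. ∎

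## 6 Conclusion and Perspectives

We studied a three-echelon remanufacturing problem with arbitrary yields. Under (A1)–(A3), a single compact reformulation implies all $(\ell,k,U)$ inequalities and has integrality gap $O(I+\log D)$. Unless P = NP, no tractable relaxation improves either exponent, and each assumption is needed. When recoverable parts also have time-invariant holding and discarding costs, the rank of the yield matrix can replace the number of parts, at the price of a logarithmic factor.

These are worst-case results. We have not optimized the constants or tested the reformulation numerically, and its size suggests generating the routes by column generation. Two theoretical questions remain open: whether the term $\log D$ disappears when the yields are bounded away from zero, and whether the product in Theorem 1(b) can be replaced by a sum. It would also be useful to identify the scenario trees for which similar guarantees hold in the stochastic problem of [13].
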